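# Estimating Every Entry of a Nonnegative Matrix Product under a Quadrilateral Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sampling algorithm of Cohen and Lewis estimates the above-average entries of a nonnegative matrix product in time nearly linear in the input and output. When the entries measure dissimilarity, the small ones matter most. We show that they are no harder: if the product satisfies a relaxed triangle inequality with a constant factor $K$, then *every* entry can be estimated to small relative error in nearly linear time. The inequality is required only of the product. The two factors are arbitrary nonnegative matrices, and the time does not depend on the magnitudes of their entries. The overhead remains subpolynomial whenever $K$ is subpolynomial. If the inequality holds separately in each coordinate, we obtain overhead linear in $K$, and show that this is optimal.

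## 1. Introduction

We give a sampling algorithm that estimates all entries of a nonnegative product $\mathbf P=\mathbf A\mathbf B$, however small, provided that $\mathbf P$ behaves like a table of distances.

Cohen and Lewis [7] sample entries of $\mathbf P$ in proportion to their values. An entry far below the mean of its row is therefore rarely seen. They point out a related difficulty for proximity problems: their estimates give only additive error on distances. Some restriction is unavoidable in a fast method, since relative error on every entry amounts to Boolean matrix multiplication. We ask whether a condition on the *values of the product alone* brings all entries within reach of sampling.

Call a nonnegative matrix, or a nonnegative function of two arguments, *$K$-quadrilateral* if

$$P_{ij}\le K\,(P_{ij'}+P_{i'j'}+P_{i'j})\qquad\text{for all } i,i',j,j'. \tag{1}$$

This is the relaxed triangle inequality for a rectangular table. Distances in a metric space satisfy it with $K=1$, and their $p$th powers ($p\ge1$) with $K=3^{p-1}$.

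The terms of a product need not satisfy (1) when their sum does. For example, let the rows of $\mathbf A$ be probability distributions on a metric space, and let $\mathbf B$ be its distance matrix. The matrix $\mathbf P$ of expected distances is 1-quadrilateral, whereas a single term $A_{ih}B_{hj}$ generally violates (1) for every $K$. Moreover, multiplying each entry of $\mathbf A$ and $\mathbf B$ by an arbitrary number in $[1,2]$ increases $K$ at most fourfold. No algebraic structure of the factors can be assumed.

Throughout, $\mathbf A$ is $m\times d$, $\mathbf B$ is $d\times n$, and $|\mathbf A|$ counts nonzeros. In the upper bounds $m,n\ge3$, $K\ge2$ is given, and $0<\epsilon\le1/2$. Arithmetic on reals, logarithms and random draws have unit cost. The notation $\tilde O$ hides an absolute power of $\log(mndK)$, and of $\log\Delta$ when a range $\Delta$ is specified. High probability means $1-(mn)^{-c}$ for any desired constant $c$.

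**Estimating all entries of a product.**

Let $\alpha(s)=\lceil\log_3(4s-1)\rceil$.

**Theorem 1.1** *Let $\mathbf A,\mathbf B$ be nonnegative and let $\mathbf P=\mathbf{AB}$ be $K$-quadrilateral. For any integer $2\le s\le\lceil\log_2m\rceil$, in expected time*

$$\tilde O\left(m^{1/s}|\mathbf A|+|\mathbf B|+K^{\alpha(s)}mn\,\epsilon^{-2}\right) \tag{2}$$

*one can compute $\hat{\mathbf P}$ such that, with high probability, $|\hat P_{ij}-P_{ij}|\le\epsilon P_{ij}$ for all $i,j$.*

For constant $K$, taking $s=\lceil\log_2m\rceil$ gives time $|\mathbf A|+|\mathbf B|+mn\epsilon^{-2}$ up to a polylogarithmic factor. This is what [7] spends on the above-average entries. For $n\times n$ factors and $K=n^\kappa$ with $0<\kappa<1$, taking $s=\lceil1/\kappa\rceil$ gives

$$\tilde O\left(n^{2+\kappa\log_3(1/\kappa)+3\kappa}\,\epsilon^{-2}\right). \tag{3}$$

In particular, $K=n^{o(1)}$ gives time $n^{2+o(1)}\epsilon^{-2}$.

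The method also works when $\mathbf B$ is a database and the rows of $\mathbf A$ are queries.

**Theorem 1.2** *Suppose the $m$ rows of $\mathbf A$ arrive online, each possibly depending on the earlier estimates, and that $\mathbf P$ is always $K$-quadrilateral with entries at most a given $\Delta$. The queries can be answered in expected total time (2). With high probability, every entry is either estimated with relative error $\epsilon$, or is smaller than 1 and is reported as 0. Given a query, its estimates are independent, and the distribution of each depends only on the value of its entry.*

**Sums of coordinate costs.**

When (1) holds term by term, we determine the dependence on $K$. No factorization is needed in this case.

**Theorem 1.3** *Let $P_{ij}=\sum_{h=1}^d f_h(x_{ih},y_{jh})\le\Delta$, where each $f_h$ is $K$-quadrilateral and can be evaluated in constant time. For instances $\mathbf y_1,\dots,\mathbf y_n$ and online queries $\mathbf x_1,\dots,\mathbf x_m$, the guarantees of Theorem 1.2 can be achieved in expected total time*

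$$\tilde O\left(nd+Km(d+n\epsilon^{-2})\right).$$

For $\ell_p$ distances the overhead is $3^p$, including when $p$ grows with $n$. The term $Kmn\epsilon^{-2}$ is unconditionally optimal for costs given by an evaluation oracle. Under the online matrix-vector conjecture [10], overhead nearly linear in $K$ is necessary for *every* cost function whose best constant $K$ is polynomial in $n$ and at most $n$. In particular, the base 3 is optimal.

**Relation to earlier work.**

Apers, Cornelissen and Wang [1] refine the method of [7] for error in the maximum and Frobenius norms. Sketching and sparse recovery [16, 15, 4] bound the error by norms of the factors, of the product, or of its tail. These bounds do not give relative error on arbitrarily small entries. To our knowledge, the fastest published way to obtain the conclusion of Theorem 1.1, even for constant $K$, is to multiply the matrices exactly.

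For the special case of $\ell_p$ distances, oblivious sketches suffice when $p\le2$ [13], also for adaptive queries [5]. For $p>2$, the oracle of Deng, Song, Weinstein and Zhang [8] spends about $d^{1-2/p}$ per distance. Data-dependent methods for $p>2$ include sketches with an average-distortion guarantee [3], and coordinate sampling for nearest neighbor search [11]. The latter is the closest in spirit to Section 4.

Several of our tools are borrowed. Stopping a Poisson process after a fixed number of arrivals is due to Huber [12]. Minimum-rank labels come from Cohen's size estimation [6]. Our use of them resembles the label propagation in Elkin's streaming spanners [9], and its analysis is a form of ball growing [2].

Section 2 proves Theorem 1.2. Section 3 removes the dependence on $\Delta$ and proves Theorem 1.1. Section 4 proves Theorem 1.3. Section 5 contains the lower bounds.

## 2. The sampling method for a bounded range

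Round $\Delta$ up to a power of two, $\Delta=2^Z$ with $Z\ge1$. Let $\delta$ be the allowed failure probability, an inverse polynomial in $mn$. Put

$$H=\lceil C\epsilon^{-2}\ln(mn\Delta/\delta)\rceil$$

for a large constant $C$.

Each entry receives *hits* from a Poisson process of rate $P_{ij}$. If its $H$th hit occurs at a time $\tau_{ij}\le2H$, we report $H/\tau_{ij}$. Otherwise we report 0. Simulating a whole row up to time $2H$ would waste almost all samples on large entries that are already known. We therefore restrict the simulation to clusters of columns that contain the unfinished entries and no very large ones. The clusters are shared between rows.

### 2.1. The algorithm

**Stages.** Let $r_\ell=\Delta/2^\ell$, $\theta_0=0$, and $\theta_\ell=2H/r_\ell$ for $1\le\ell\le Z$. Row $i$ is processed in stages $\ell=0,\dots,Z-1$. The *active set* $U$ of stage $\ell$ consists of the columns with fewer than $H$ hits by time $\theta_\ell$. If $U$ is empty, the row is finished. Otherwise the stage updates the labels described next, and then generates the hits of $U$ in $(\theta_\ell,\theta_{\ell+1}]$. This interval has length at most $4H/r_\ell$.

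**Labels.** Every row receives an independent uniform *rank* in $[0,1]$. For each stage, column $j$ and level $1\le t\le s$, we keep a *label* $c_t(j)$, which is the index of a row. Labels persist from one row to the next. Initially they are undefined and have infinite rank. We omit the stage from the notation.

**Algorithm 2.1** [Update labels for row $i$ and active set $U$]

- Set $c\leftarrow i$.
- For $t=1,\dots,s$:
  1. For each $j\in U$: if $c$ has smaller rank than $c_t(j)$, set $c_t(j)\leftarrow c$.
  2. Choose $j'\in U$ whose label $c_t(j')$ has the smallest rank, and set $c\leftarrow c_t(j')$.

**Clusters.** Cluster $(t,c)$ consists of all columns with $c_t(j)=c$. For each cluster and coordinate $h$, we store the positive numbers $B_{hj}$ of its columns in a balanced tree with subtree sums. Let $W_{t,c,h}$ be their total. The nonempty trees are kept in a dictionary. A change of label moves the nonzeros of one column, at logarithmic cost each.

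**Scoring.** Choose the level $t$ at which the fewest distinct labels occur on $U$. Let $\mathcal C$ be this set of labels, and let $J\supseteq U$ be the union of the corresponding clusters. Compute

$$M=\sum_{c\in\mathcal C}\ \sum_{h:A_{ih}>0}A_{ih}W_{t,c,h}=\sum_{j\in J}P_{ij}.$$

Generate a Poisson process of rate $M$ on $(\theta_\ell,\theta_{\ell+1}]$. For each point, choose $(c,h)$ with probability $A_{ih}W_{t,c,h}/M$. Then choose a column $j$ of that cluster with probability $B_{hj}/W_{t,c,h}$. Record a hit if $j\in U$. This is the random walk of [7], restricted to $J$.

### 2.2. Example

For large $L$, consider the 1-quadrilateral product

$$\mathbf P=\begin{pmatrix}1&2&L&L\\2&1&L&L\\L&L&1&2\\L&L&2&1\end{pmatrix}.$$

In a stage with $2\ll r_\ell\ll L$, row 1 is likely to have $U=\{1,2\}$. Both columns receive label 1, and we pay for reading them. Row 2 is likely to have the same active set. If its rank is larger, no column moves, and it samples from a cluster of weight 3 rather than a row of weight $2L+3$. Among $k$ such rows, only about $\ln k$ cause the columns to move. The higher levels handle active sets that overlap without coinciding.

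### 2.3. Correctness and accuracy

The *transcript* consists of the queries and the hit times of each entry, up to its $H$th hit. It determines all active sets. Let $\rho$ be the maximum of $P_{ij}/r_\ell$ over all stages $\ell$ and all entries active in stage $\ell$.

**Proposition 2.2** *The transcript is independent of the ranks. The estimates have the properties stated in Theorem 1.2, with failure probability at most $\delta$. Moreover, $\mathrm E[\rho]\le2$.*

**Proof:** Condition on all ranks and on everything preceding a stage. A generated point selects $j\in J$ with probability $P_{ij}/M$. Hence the active columns receive independent Poisson processes of rates $P_{ij}$, whichever clusters were used. The next query depends only on earlier estimates and the user's own randomness. By induction, the conditional law of the transcript given the ranks is that of the experiment in which every entry has its own fresh Poisson process. This proves both independence claims.

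In that experiment, continue each process indefinitely. For $P_{ij}>0$, the variable $\Gamma=P_{ij}\tau_{ij}$ is a sum of $H$ independent unit exponentials. By the Chernoff bound and a union bound, all these variables satisfy $|\Gamma-H|\le\epsilon H/2$, except with probability $\delta/\Delta$.

On this event, $|H/\tau_{ij}-P_{ij}|\le\epsilon P_{ij}$ and $\tau_{ij}\le2H/P_{ij}$. Thus every entry of value at least 1 finishes by time $2H$. For $\ell\ge1$, every entry of value at least $r_\ell$ finishes by time $\theta_\ell$. All entries are at most $r_0$, so $\rho\le1$ on this event. Since always $\rho\le\Delta$, we have $\mathrm E[\rho]\le2$. ∎

This proof does not use (1). The inequality affects only the running time.

### 2.4. Running time

View the entries of $\mathbf P$ as edge weights between rows and columns.

**Proposition 2.3** *If $\mathbf P$ is $K$-quadrilateral and a walk of at most $3^a$ edges joins row $i$ to column $j$, then $P_{ij}$ is at most $K^a$ times the total weight of the walk.*

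**Proof:** The length is odd, and length 1 is immediate. A longer walk splits into three walks of odd length at most $3^{a-1}$: from $i$ to some $j'$, from $j'$ to some $i'$, and from $i'$ to $j$. Apply (1) and induction on $a$. ∎

Fix a stage $\ell$. Let $G$ be the growing bipartite graph of entries that have been active in this stage. Its edges have weight at most $\rho r_\ell$.

For the analysis, associate an initially empty set of rows $S_t(j)$ with each label. When Algorithm 2.1 processes $(i,U)$, put $R_0=\{i\}$ and, for $t=1,\dots,s$, set

$$S_t(j)\leftarrow S_t(j)\cup R_{t-1}\quad(j\in U),\qquad R_t=\bigcup_{j\in U}S_t(j).$$

These sets are determined by the transcript. By induction, $c_t(j)$ is the element of smallest rank in $S_t(j)$. After the update,

$$R_{t-1}\subseteq S_t(j)\subseteq R_t\qquad(j\in U). \tag{4}$$

**Proposition 2.4**

1. *A defined label $c_t(j)$ is joined to $j$ by a walk of $2t-1$ edges in $G$.*
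2. *Each label changes at most $1+\ln m$ times in expectation.*
3. *Condition on the transcript. Suppose that after an update, $|S_t(j)|\ge\sigma>0$ for all $j$ in a fixed set $U'\subseteq U$. The expected number of distinct level-$t$ labels on $U'$ is at most $1+(|R_t|/\sigma)\ln n$.*

**Proof:** At the start of iteration $t$, the row $c$ is joined to $i$ by a walk of $2t-2$ edges. Step 1 extends this walk by the edge $(i,j)$. Step 2 extends a walk of $2t-1$ edges by $(i,j')$, which restores the invariant. This proves part 1.

Given the transcript, the ranks remain independent and uniform by Proposition 2.2. List the elements of $S_t(j)$ in order of arrival, breaking ties by index. Each label change requires a new minimum in this list, and the $k$th element is one with probability $1/k$. This proves part 2.

For part 3, let $\beta=(\ln n)/\sigma$. The claim is trivial if $\beta\ge1$. Otherwise, $R_t$ contains $\beta|R_t|$ rows of rank at most $\beta$ in expectation. The expected number of columns in $U'$ whose label has larger rank is at most $n(1-\beta)^\sigma\le1$. ∎

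**Proof of Theorem 1.2:** We bound the cost of one stage, summed over all rows. Algorithm 2.1 and the counting of labels take $\tilde O(mn)$ time. By Proposition 2.4(2), maintaining the clusters takes $\tilde O(|\mathbf B|+n)$ expected time.

Since $|R_0|=1$ and $|R_s|\le m$, some level determined by the transcript has $|R_t|/|R_{t-1}|\le m^{1/s}$. The algorithm uses no more labels than occur at that level. By (4) and Proposition 2.4(3),

$$\mathrm E|\mathcal C|\le1+m^{1/s}\ln n,$$

also conditionally on the transcript. Preparing the distributions on pairs $(c,h)$ therefore takes $\tilde O(m^{1/s}|\mathbf A|)$ expected time.

Every $j\in J$ shares its label with some $j_0\in U$. The edge $(i,j_0)$ and the two walks to this label form a walk of $4t-1$ edges from $i$ to $j$. By Proposition 2.3,

$$M\le n\,K^{\alpha(s)}\,4s\rho r_\ell.$$

The interval has length at most $4H/r_\ell$, so the expected number of points per row is at most $32sK^{\alpha(s)}Hn$. Each costs logarithmic time. Summing over the $Z$ stages gives (2). ∎

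## 3. Sampling for entries of arbitrary magnitude

Now the whole of $\mathbf A$ is available. One exactly computed row and column determine the order of magnitude of many entries. We show that the entries they fail to bring within range lie in disjoint smaller subproblems.

### 3.1. The recursive algorithm

Consider nonempty sets $I$ of rows and $J$ of columns. Choose a *pivot* $i_0\in I$ uniformly at random and compute $v_j=P_{i_0j}$ for all $j\in J$. Let $j_0$ minimize $v_j$, and compute $u_i=P_{ij_0}+v_{j_0}$ for all $i\in I$. This takes nearly linear time in the size of the subproblem. Three applications of (1), with $v_{j_0}\le v_j$, give

$$P_{ij}\le K(u_i+v_j), \tag{5}$$

$$v_j\le K(u_i+P_{ij}), \tag{6}$$

$$u_i\le KP_{ij}+3Kv_j. \tag{7}$$

Put $Q=2mK^{\lceil\log_3 2m\rceil}$ and $\Lambda=40K^3Q$.

**Lopsided pairs.** If $u_i\ge6Kv_j$, then (5) and (7) give

$$u_i/(2K)\le P_{ij}\le2Ku_i.$$

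Sort the columns by $v_j$. The lopsided columns of a row form a prefix, which we split into dyadic intervals. This partitions these pairs into rectangles, with each row and column in $O(\log n)$ rectangles.

Within a rectangle, a row with $u_i=0$ vanishes. In any other row, every entry is at least $1/(4K^2)$ times the row mean. By [7, Corollary 2.6], after linear preprocessing, $O(p^{-1}\epsilon^{-2}\log(mn))$ samples per row estimate all entries holding a fraction $p$ of their row sum, with relative error $\epsilon$ and high probability. Thus $\tilde O(K^2\epsilon^{-2})$ samples per entry suffice.

Pairs with $v_j\ge6Ku_i$ are handled by transposition, using (5) and (6).

**Balanced pairs.** In the remaining pairs, $u_i$ and $v_j$ are positive and within a factor $6K$ of each other. Partition the rows with $u_i>0$ into bands $\{i:\beta\le u_i<6K\beta\}$, each time taking $\beta$ to be the smallest remaining value. Associate with a band the columns satisfying

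$$\beta/(6K)\le v_j<36K^2\beta.$$

These rectangles cover the balanced pairs, and each column lies in at most three of them. By (5), their entries are at most $42K^3\beta$.

Apply Section 2 to each rectangle, in units of $\beta/\Lambda$. The range is $\Delta=42K^3\Lambda$, so $\log\Delta=O(\log m\log K)$. *Flag* the balanced pairs reported as 0. If the call succeeds, its other balanced pairs have relative error at most $\epsilon$, and every flagged pair satisfies

$$P_{ij}<u_i/\Lambda. \tag{8}$$

**Recursion.** Form the bipartite graph of flagged pairs. Recurse on the rows and columns of each connected component that has an edge, and use the results for its flagged pairs. Stop at depth $C'\log(mn)$ for a large constant $C'$. All calls use a failure probability that is a sufficiently small inverse polynomial in the original $mn$.

### 3.2. Correctness and running time

**Proposition 3.1** *Fix $i\in I$. Let $X$ be the number of rows in the recursive subproblem containing $i$. Set $X=0$ if there is none or if a sampling call fails. Then $\mathrm E[X]\le|I|/2$.*

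**Proof:** Define

$$D(i,i')=\min_{j\in J}(P_{ij}+P_{i'j}).$$

This does not depend on the pivot. By (7), $D(i,i_0)\ge u_i/(3K)$.

Suppose the calls succeed and $i$ lies in a component with an edge. Then $u_i>0$. Let $u^*$ be the largest $u$-value in the component. Any row and column of the component are joined by a path of fewer than $2m$ flagged edges. By (8) and Proposition 2.3, every entry of the component's submatrix is at most $\eta u^*$, where $\eta=Q/\Lambda=1/(40K^3)$.

Take a column $j$ of the component. Apply (7) to the row attaining $u^*$, and then (6) to row $i$:

$$u^*\le K\eta u^*+3Kv_j\le4K^2\eta u^*+3K^2u_i.$$

Hence $u^*\le6K^2u_i$. Every row $i'$ of the component therefore satisfies

$$D(i,i')\le2\eta u^*\le\frac{3u_i}{10K}<D(i,i_0).$$

So all these rows precede the pivot when $I$ is sorted by $D(i,\cdot)$. The pivot has a uniformly random position in this order. ∎

**Proof of Theorem 1.1:** With high probability all sampling calls succeed. By Proposition 3.1, the probability that they succeed and some row survives to depth $k$ is at most $m^22^{-k}$. Thus, with high probability, the recursion ends before its depth limit and every entry has the required accuracy.

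Subproblems at one depth have disjoint rows and disjoint columns. Within a subproblem, each row and column takes part in logarithmically many rectangles, and each pair in a constant number. Since $\alpha(s)\ge2$, the cost of each depth is bounded by (2). There are $O(\log(mn))$ depths. ∎

## 4. Sampling for sums of coordinate costs

In Section 2 we paid for all columns of a cluster, including the inactive ones. A termwise inequality lets us sample each active column separately. Long walks are then affordable, because they are needed only for columns that are seldom active.

### 4.1. The modified sampling algorithm

Keep the stages and labels, with $s=\lceil\log_Km\rceil$. Write

$$\mathbf g(i,j)=\big(f_h(x_{ih},y_{jh})\big)_{h=1}^d,$$

so that $\|\mathbf g(i,j)\|_1=P_{ij}$.

In place of the cluster trees, store with each label a vector $\mathbf z_t(j)$: the sum of $\mathbf g$ along the walk of Proposition 2.4(1). To maintain it, start Algorithm 2.1 with $\mathbf w=\mathbf 0$. When step 1 changes a label, set $\mathbf z_t(j)\leftarrow\mathbf g(i,j)+\mathbf w$. In step 2, set $\mathbf w\leftarrow\mathbf g(i,j')+\mathbf z_t(j')$. Each assignment takes $O(d)$ time. This includes building an alias table [17], which draws a coordinate in proportion to its value in constant time.

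The number $|S_1(j)|$ counts the rows so far in which $j$ was active in this stage, and we maintain it explicitly. After the update, place each $j\in U$ in *class* $a$, where $a\ge1$ is the least integer with $|S_1(j)|\ge m/K^a$. Then $a\le s$.

**Algorithm 4.1** [Score class $a$]

1. Choose the level $t\le a$ with the fewest distinct labels on the class.
2. For each such label, choose a column $j_0$ of the class carrying it. Compute $\mathbf w'=\mathbf g(i,j_0)+\mathbf z_t(j_0)$ and its alias table.
3. For each column $j$ of the class with this label, define implicitly $\boldsymbol\phi=K^t(\mathbf w'+\mathbf z_t(j))$. Generate a Poisson process of rate $\|\boldsymbol\phi\|_1$ on the interval of the stage. For each point, draw $h$ in proportion to $\phi_h$, and record a hit with probability $g_h(i,j)/\phi_h$.

The distribution of $h$ is a mixture of two stored distributions, so each point takes constant time.

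### 4.2. Correctness and running time

**Proof of Theorem 1.3:** The vector $\mathbf w'+\mathbf z_t(j)$ is the sum of $\mathbf g$ along a walk of $4t-1\le3^t$ edges from $i$ to $j$. Proposition 2.3, applied to each $f_h$, gives $\phi_h\ge g_h(i,j)$. The acceptance probabilities are therefore valid, and the hits form independent Poisson processes of rates $P_{ij}$. Propositions 2.2 and 2.4 continue to hold.

Fix a stage. Maintaining the vectors takes $\tilde O(nd+md)$ expected time.

For class $a$, put $\sigma_0=m/K^a$ and $\sigma_t=|R_t|$ for $t\ge1$. By the definition of the class and (4), its columns have $|S_t(j)|\ge\sigma_{t-1}$. Since $\sigma_a/\sigma_0\le K^a$, some $t\le a$ has $\sigma_t/\sigma_{t-1}\le K$. By Proposition 2.4(3), step 2 handles at most $1+K\ln n$ labels in expectation. Its total cost is $\tilde O(Kmd)$.

In step 3, $\|\boldsymbol\phi\|_1\le4aK^a\rho r_\ell$. The conditional mean number of points for a column is thus at most $16aK^aH\rho$. A column belongs to class $a$ in at most $m/K^{a-1}$ rows. This is trivial for $a=1$. For $a>1$, its counter increases whenever it is active, and is below $m/K^{a-1}$ while it is in the class. The expected total number of points is therefore at most

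$$n\sum_{a=1}^s\frac m{K^{a-1}}\,16aK^aH\,\mathrm E[\rho]=O(s^2KHmn).$$

Summing over the stages completes the proof. ∎

## 5. Lower bounds

### 5.1. Sampling from submatrices

The exponent in (3) is superlinear in $\kappa$. Its leading term is forced on any scheme that applies the sampler of [7] to a family of submatrices, even a family chosen with full knowledge of $\mathbf P$.

For dense $n\times n$ factors, a *run* $(I,J,\theta)$ reads the rows $I$ of $\mathbf A$ and the columns $J$ of $\mathbf B$. It gives each entry in $I\times J$ an expected $\theta P_{ij}$ hits. Its cost is $n(|I|+|J|)+\theta P(I,J)$, where $P(I,J)$ is the sum of these entries.

**Proposition 5.1** *Let $K\ge1$, let $L\ge1$ be an integer, let $g\ge4$ be a power of two, and put $n=g^{2L}$. There is a $K$-quadrilateral product of two positive $n\times n$ matrices for which any family of runs giving every entry at least one expected hit costs at least*

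$$\tfrac12n^2\min\{n^{1/(4L)},\,K^{\log_3L}\}.$$

**Proof:** By [14], repeated 2-lifts of $K_{g,g}$ give a connected $g$-regular bipartite graph with $n$ vertices per side and all nontrivial eigenvalues at most $2\sqrt g$ in absolute value. Let $P_{ij}=\operatorname{dist}(i,j)^p$, where $K=3^{p-1}$. This matrix satisfies (1). It has the positive factors $\mathbf A=\mathbf I+\gamma\mathbf E$ and $\mathbf B=\mathbf A^{-1}\mathbf P$, where $\mathbf E$ is the all-ones matrix and $\gamma>0$ is small.

By the expander mixing lemma, the number of edges in $I\times J$ satisfies

$$e(I,J)\le g|I||J|/n+\sqrt g\,(|I|+|J|).$$

At most $g^L/2=\sqrt n/2$ columns are at distance less than $L$ from a given row. If $|J|\ge\sqrt n$, it follows that $P(I,J)\ge|I||J|L^p/2$. Otherwise $g|I||J|/n\le|I|$. In both cases,

$$\min\{1,\theta\}\,e(I,J)\le\frac{2g}{n}\left(\frac{\theta P(I,J)}{L^p}+\frac{n(|I|+|J|)}{\sqrt g}\right).$$

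Each of the $ng$ edges has $P_{ij}=1$, so the left side sums to at least $ng$ over the runs. The total cost is therefore at least $\frac12n^2\min\{\sqrt g,L^p\}$. Finally, $L^p\ge K^{\log_3L}$. ∎

For $K=n^\kappa$, take $L=\lfloor1/(4\kappa\log_3(1/\kappa))\rfloor$. The exponent is $2+(1-o(1))\kappa\log_3(1/\kappa)$ as $\kappa\to0$, which matches (3).

### 5.2. Linear dependence on $K$

**Proposition 5.2** *Let $K\ge2$, $\epsilon\le1/100$ and $d\ge20K\epsilon^{-2}$. An algorithm that estimates each entry in Theorem 1.3 with relative error $\epsilon$ and probability $9/10$, using the $f_h$ only as oracles, needs $\Omega(Kmn\epsilon^{-2})$ evaluations in expectation.*

**Proof:** Take $x_{ih}=i$ and $y_{jh}=j$. For each pair $(i,j)$, choose an independent fair bit $b$. Independently for each $h$, let $f_h(i,j)$ equal $K$ with probability $\pi_b=(1+40\epsilon b)/(2K)$, and 1 otherwise. Each $f_h$ satisfies (1).

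The two possible means of a term are below $1.7$ and differ by at least $10\epsilon$. The variance is at most $K$. By Chebyshev's inequality, $P_{ij}/d$ is within $\epsilon$ of its mean with probability at least $19/20$. An accurate estimate, divided by $d$, is then within $3\epsilon$ of that mean. So the algorithm identifies $b$ with probability at least $0.85$, for either value of $b$.

The Kullback–Leibler divergence between the two laws of one term is $O(\epsilon^2/K)$. Evaluations at other pairs contribute no divergence. By the chain rule and Pinsker's inequality, $\Omega(K\epsilon^{-2})$ evaluations at $(i,j)$ are needed in expectation when $b=0$. Sum over all pairs. ∎

The online matrix-vector conjecture [10] asserts that multiplying an $n\times n$ Boolean matrix by $n$ vectors presented online requires total time $n^{3-o(1)}$, even with randomization.

**Proposition 5.3** *Fix $0<\kappa\le1$. For each $n$, let $f$ be a cost function with a given violation of (1) for $K=n^\kappa$. Under this conjecture, answering $n$ online queries against $n$ instances of dimension $\lfloor K/4\rfloor$, with relative error $1/2$, requires total time $Kn^{2-o(1)}$.*

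**Proof:** Let $f(a,b)>K\psi$, where $\psi=f(a,b')+f(a',b')+f(a',b)$. Encode the bits $1,0$ as $a,a'$ in queries and as $b,b'$ in instances. Intersecting vectors have total cost at least $f(a,b)$. Disjoint vectors have total cost at most $K\psi/4<f(a,b)/4$. The estimates distinguish these cases.

Split the Boolean matrix into $O(n/K)$ blocks of coordinates. Time $Kn^{2-\gamma}$ per block, for a constant $\gamma>0$, would give total time $\tilde O(n^{3-\gamma}+n^{3-\kappa})$. ∎

For $f(a,b)=|a-b|^p$, the values $(a,a',b,b')=(0,2,3,1)$ violate (1) for every $K<3^{p-1}$. The same reduction applies to Theorem 1.2, using the product whose entries are 1 plus a dot product of $\lfloor K\rfloor$ bits.

### 5.3. Longer chains and real-valued factors

Cohen and Lewis also treat products of more than two matrices, and factors with negative entries. Extending Theorem 1.1 in either direction would have strong consequences.

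**Proposition 5.4** *Suppose every entry of a 2-quadrilateral product of matrices with dimensions $O(n)$ can be estimated with relative error $1/6$ in time $n^{2+o(1)}$.*

1. *If this holds for three nonnegative factors, then triangles in $n$-vertex graphs can be detected in time $n^{2+o(1)}$.*
2. *If it holds for two real factors, then $n\times n$ zero-one matrices can be multiplied exactly in time $n^{2+o(1)}$.*

**Proof:** For an adjacency matrix $\mathbf M$, take

$$\mathbf P=\begin{pmatrix}\mathbf M&\mathbf I\end{pmatrix}\begin{pmatrix}\mathbf M&0\\0&\mathbf I\end{pmatrix}\begin{pmatrix}\mathbf M\\n^2(\mathbf E-\mathbf I)\end{pmatrix}=\mathbf M^3+n^2(\mathbf E-\mathbf I).$$

All entries are at most $2n^2$, and those off the diagonal are at least $n^2$. Thus (1) holds with $K=2$ if its right side contains an off-diagonal entry. Otherwise all four indices coincide and it is trivial. The graph has a triangle exactly when some diagonal entry is positive.

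For part 2, suppose $\mathbf C$ approximates $\mathbf{AB}$ within $R$ in every entry. Then

$$\begin{pmatrix}\mathbf A&\mathbf I\end{pmatrix}\begin{pmatrix}\mathbf B\\2R\mathbf E-\mathbf C\end{pmatrix}$$

has entries in $[R,3R]$ and is 1-quadrilateral. Estimating it reduces the error to $R/2$. Start with $\mathbf C=0$ and $R=n$, repeat $O(\log n)$ times, and round. ∎

## 6. Discussion

The distribution of a Cohen–Lewis score does not depend on how the entry is divided among coordinates. In the Poisson form used here, it does not depend on the submatrix being sampled either. This lets the estimates guide the clustering without becoming correlated with its random ranks, and it also permits adaptive queries.

Two gaps remain. Proposition 5.1 concerns only sampling from submatrices, so another kind of algorithm might achieve overhead polynomial, or even linear, in $K$ for general products. Also, our online bounds retain a polylogarithmic dependence on $\Delta$, because Section 3 needs a random row as its pivot. We have not evaluated the algorithms experimentally.
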